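# The Oracle Complexity of Constrained Distributionally Robust Optimization for Every Divergence Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many subgradient evaluations are needed to solve a convex distributionally robust feasibility (DRF) problem with $m$ constraints and $n$ scenarios per constraint. At accuracy $\epsilon$ the answer is $mn(1+K)+\epsilon^{-2}$, where $K$ is an explicit function of the largest mass that the ambiguity set can place on $k$ scenarios. The upper bound holds for every $\phi$-divergence ball of every radius, for intersections of such balls, for spectral risk measures, and for arbitrary convex sets with bounded likelihood ratios. The matching lower bound holds for all randomized algorithms and all permutation-invariant sets, in a range that includes every $n\le\epsilon^{-2}$. For expectation constraints and for $\chi^2$ balls of radius $O(1/n)$, the complexity is $mn+mn^{1/3}\epsilon^{-2/3}+\epsilon^{-2}$, which improves the best previous bound by a factor of up to $\epsilon^{-2/3}$.

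**Key words:** distributionally robust optimization, oracle complexity, cutting-plane methods

## 1. Introduction

Fairness requirements and risk limits lead to problems in which many expectation constraints must survive a shift in the data distribution. With $n$ scenarios per constraint, the DRF problem asks for $x\in X$ such that

$$
f^i(x):=\max_{p\in\mathcal P^i}\ \sum_{r=1}^n p_rF^i_r(x)\le 0\qquad\text{for all } i\in\{1,\dots,m\}. \tag{1}
$$

The losses $F^i_r$ are convex and Lipschitz, and the ambiguity sets $\mathcal P^i$ are known. Constrained distributionally robust optimization (DRO) reduces to (1) by bisection.

Im and Grigas (2023) solve (1) for $\chi^2$-divergence sets of radius $\rho/n$. For fixed $\rho$, their method takes $\tilde O(\epsilon^{-2})$ iterations and evaluates $\tilde O(m\epsilon^{-2})$ losses in each. They leave other ambiguity sets to future work. A ball of that radius changes each constraint by $O(\sqrt{\rho/n})$, so it matters at accuracy $\epsilon$ only when $n=O(\rho\epsilon^{-2})$. In this range, one of their iterations already costs as much as a pass over all the data.

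This paper asks how many passes are necessary, and how the answer depends on the ambiguity set. Define the *mass profile* and the *pass number* by

$$
\mu(k):=\max_{i}\ \max_{p\in\mathcal P^i}\ \max_{|S|\le k}\ \sum_{r\in S}p_r,
\qquad
K:=\max_{c\in\{1,\dots,mn\}}\ \min\Big\{c,\ \frac{\mu(\lceil c/m\rceil)}{\epsilon\sqrt c}\Big\}. \tag{2}
$$

We make three contributions.

1. We give an algorithm that solves (1) with $\tilde O(mn(1+K)+\epsilon^{-2})$ evaluations of individual losses, in any dimension (Theorem 1). For divergence sets, the hidden factors depend on neither the divergence nor its radius.

2. We prove a matching lower bound for every permutation-invariant ambiguity set such that $\mu(k)\ge\epsilon\sqrt k$ for some $k$ (Theorem 2). The rate is therefore optimal for each such divergence set individually.

3. We evaluate the rate for the standard ambiguity sets (Corollary 1). For expectation constraints and for the problem of Im and Grigas, it is $\tilde\Theta(mn+mn^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ when $n\le\epsilon^{-2}$. Apart from the additive $\epsilon^{-2}$, polylogarithmically many passes suffice once $n\ge1/\epsilon$, and about $(n\epsilon)^{-2/3}$ passes are needed below that threshold.

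### 1.1. Related Work

The closest upper bound is due to Carmon and Hausler (2022). With $N$ losses in total, they obtain $\tilde O(N\epsilon^{-2/3}+\epsilon^{-2})$ for group DRO and for a single $\phi$-divergence objective, building on Carmon et al. (2021) and Asi et al. (2021). Their rate is known to be optimal for the maximum of $N$ losses. Since $K\le(2/\epsilon)^{2/3}$, our bound is never worse up to logarithms.

Sampling methods give bounds that do not involve $n$. Soma et al. (2022) and Haghtalab et al. (2022) obtain $\tilde O(m\epsilon^{-2})$ for the maximum of $m$ expectations. Levy et al. (2020) treat one $\chi^2$ or conditional value at risk (CVaR) objective. For expectation constraints with $m=n=1/\epsilon$, the best of all these bounds is $\tilde O(\epsilon^{-8/3})$, and ours is $\tilde O(\epsilon^{-2})$. Yu et al. (2024) give faster rates for smooth losses, which we do not assume. The method of Im and Grigas builds on Ho-Nguyen and Kılınç-Karzan (2018) and Namkoong and Duchi (2016).

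Our algorithm belongs to the family of level bundle methods (Lemaréchal et al. 1995). It uses one model per scenario (Birge and Louveaux 1988), barrier centering (Goffin and Vial 2002), and incremental evaluation (van Ackooij and Frangioni 2018). It samples frequently violated constraints more often, as Clarkson (1995) does. The new ingredients are the layered barrier, the scans and the audits of Sections 2 and 3. Our main lower bound runs many copies of the randomly placed chain of Carmon et al. (2021) in parallel.

### 1.2. Notation

We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the unit simplex, and $\mathbf 1$ for the vector of ones. Superscripts refer to constraints and are dropped when the constraint is fixed. Inequalities between vectors, and the operations $\vee$ and $\wedge$, are coordinatewise. Let $\mathbf F^i=(F^i_1,\dots,F^i_n)$ and $\sigma^i(a)=\max_{p\in\mathcal P^i}p^\top a$, so that $f^i(x)=\sigma^i(\mathbf F^i(x))$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $m,n,1/\epsilon$ and the parameters $M,\Gamma,1/\nu$ introduced below.

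## 2. Cutting-Plane Meta-Algorithm for DRF

This section sets up the model and the outer algorithm. Proofs are collected in the appendices.

### 2.1. Oracle Model and Ambiguity Sets

**Assumption 1 (Oracle Model).** The set $X\subset\mathbb R^d$ is compact and convex. There is a known continuous function $\psi:X\to[0,\frac12]$ that is 1-strongly convex for a norm $\|\cdot\|$. Each $F^i_r$ is convex with $|F^i_r|\le M$, where $M\ge1$. A *query* $(i,r,x)$ returns $F^i_r(x)$ and a subgradient of dual norm at most 1, determined by the query. Each $\mathcal P^i\subset\mathbb R^n_+$ is nonempty, compact and convex, and its elements satisfy $\frac14\le\mathbf 1^\top p\le2$.

In particular, $X$ has diameter at most 2. If the losses are $G$-Lipschitz and $\psi$ has range $D$, rescaling replaces $\epsilon$ by $\epsilon/(G\sqrt{2D})$. We allow total masses other than 1 because the set used by Im and Grigas is not normalized.

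Fix $\epsilon\in(0,\frac1{10}]$. An algorithm *solves* (1) if it returns $x\in X$ with $\max_if^i(x)\le\epsilon$, or correctly declares (1) infeasible. We count queries only.

**Assumption 2 (Ambiguity Sets).** For some $\Gamma\ge1$, each $\mathcal P^i$ is of one of two types.

(a) *Divergence set.* There is a family $\mathcal F^i$ of convex functions $\varphi:[0,2]\to\mathbb R\cup\{+\infty\}$ such that
$$\mathcal P^i=\Big\{p\in[0,2]^n:\ \sum_r\varphi(p_r)\le0\text{ for all }\varphi\in\mathcal F^i\Big\}.$$

(b) *Set with diminishing returns.* We have $\mathcal P^i\subseteq\Delta_n$, and for all $a\le b$ and all $c$,
$$\sigma^i(b\vee c)-\sigma^i(b)\le\Gamma\,[\sigma^i(a\vee c)-\sigma^i(a)].$$

If all sets are of type (a), we take $\Gamma=1$.

**Remark 1 (Examples).** The equation $\mathbf 1^\top p=1$ and bounds common to all coordinates have the form in (a). Type (a) therefore contains all $\phi$-divergence balls around the empirical distribution and all their intersections. It contains the set of Im and Grigas when $\rho\le n/4$. It also contains the ambiguity sets of CVaR and of every spectral risk measure, which are described by upper bounds on $\sum_r(p_r-c)_+$.

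Type (b) requires no symmetry. It contains every convex set whose elements satisfy $q\le p\le\Gamma q$ for a fixed $q\ge0$. Indeed, the left side in (b) is then at most $\Gamma q^\top(c-b)_+$, and the bracket is at least $q^\top(c-a)_+$.

Type (b) also contains the core of every submodular capacity, with $\Gamma=1$. In that case $\sigma$ is the integral of the capacity over level sets (Lovász 1983), so $\sigma(u)+\sigma(v)\ge\sigma(u\vee v)+\sigma(u\wedge v)$. Now take $u=b$ and $v=a\vee c$. ∎

### 2.2. Barrier Centers of the Cutting-Plane Model

Each query gives an affine minorant of one loss. Let $\hat F^i_r$ be the maximum of the minorants found so far. After one full pass, $\hat F^i_r$ is 1-Lipschitz and takes values in $[-3M,3M]$.

For divergence sets we use a version of the threshold formulas of Rockafellar and Uryasev (2000) and Ben-Tal and Teboulle (2007). Let $\mathcal T$ be the set of nondecreasing functions $t:[0,2]\to[-3M,3M]$, which is convex and compact in $L^1$. For $v:[0,2]\to\mathbb R^n$, define

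$$
\Lambda^i(v,t):=\max_{p\in\mathcal P^i}\sum_r\int_0^{p_r}t(w)\,dw+\sum_r\int_0^2\big(v_r(w)-t(w)\big)_+\,dw .
$$

This function is jointly convex and is nondecreasing in $v$. We identify a vector with the corresponding constant function.

**Lemma 1.** *For all $a\in\mathbb R^n$ and $t\in\mathcal T$, we have $\sigma^i(a)\le\Lambda^i(a,t)$. If $\mathcal P^i$ is a divergence set and $a\in[-3M,3M]^n$, equality holds for some $t\in\mathcal T$.*

Set
$$
\eta=\frac\epsilon{100},\qquad J=\Big\lceil\log_2\frac{2n}\eta\Big\rceil,\qquad w_j=2^{1-j},\qquad U=\frac{13M}{w_J}.
$$
For $j\in[J]$, we call the interval $(w_j,2w_j]$ *layer* $j$. Note that $w_J\le\eta/n$.

Every constraint receives a slack $s^i>0$. A constraint of type (a) also receives a threshold $t^i\in\mathcal T$ and slacks $\xi^i_{rj}>0$ for $r\in[n]$ and $j\in[J]$. We regard $\xi^i_r$ as the function equal to $\xi^i_{rj}$ on layer $j$ and to zero on $[0,w_J]$. The *model set* $C$ consists of all $z=(x,s,\xi,t)$ with $x\in X$ and

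$$
\begin{aligned}
\Lambda^i\big(\hat{\mathbf F}^i(x)+\xi^i,\,t^i\big)+s^i&\le\epsilon/2&&\text{for constraints of type (a)},\\
\sigma^i\big(\hat{\mathbf F}^i(x)\big)+s^i&\le\epsilon/2&&\text{for constraints of type (b)}.
\end{aligned} \tag{3}
$$

This set is convex, and it can only shrink as queries are made. Define

$$
\Psi(z):=\psi(x)+\frac1m\sum_i\ln\frac U{s^i}+\frac1{mn}\sum_{i,r,j}\ln\frac U{\xi^i_{rj}},\qquad V:=\inf_{z\in C}\Psi(z),
$$

with $V=+\infty$ if $C$ is empty. Let $\Phi:=1+(J+1)\ln(8nU/\epsilon)$ and $\omega(y):=y-1-\ln y$. We have $\omega\ge0$, and $\omega(y)>0.3$ for $y\ge2$.

**Lemma 2.** *We always have $V\ge0$, and $V\le\Phi$ if (1) is feasible. If $C$ is nonempty, $\Psi$ has a minimizer $z$ on $C$, and every $z'\in C$ satisfies*

$$
\Psi(z')-V\ \ge\ \frac12\|x'-x\|^2+\frac1m\sum_i\omega\Big(\frac{s'^i}{s^i}\Big)+\frac1{mn}\sum_{i,r,j}\omega\Big(\frac{\xi'^i_{rj}}{\xi^i_{rj}}\Big). \tag{4}
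$$

We fix one minimizer and call it the *center*.

### 2.3. Meta-Algorithm

It is convenient to run the algorithm in continuous time $\tau\in[0,1]$, with queries taking no time. A *clock* has a base rate $\kappa(\tau)$ and a counter $N$, initially 1. It rings with intensity $N\kappa(\tau)$. When it rings, it performs an action and adds an increment in $[0,1]$ to its counter. Section 3 specifies the clocks. Let $h:=(1+K)^{-1/2}$.

> **Algorithm 1: Cutting-Plane DRF Solver**
>
> 1. Choose $y\in X$ and query $(i,r,y)$ for all $i,r$.
> 2. Let $\tau$ run from 0 to 1, and let $x(\tau)$ be the decision part of the current center. Whenever a clock rings, perform its action.
> 3. After Step 1 and after each action, repeat while $\|x(\tau)-y\|>h$: set $y=x(\tau)$ and query $(i,r,y)$ for all $i,r$.
> 4. If $V>\Phi$ at any point after Step 1, **return** Infeasible.
> 5. At time 1, **return** $\bar x=\int_0^1x(\tau)\,d\tau$.

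By Lemma 2, the answer in Step 4 is always correct. By Step 3, the *residual*
$$R^i:=\mathbf F^i(x(\tau))-\hat{\mathbf F}^i(x(\tau))$$
lies in $[0,2h]^n$ between actions.

**Lemma 3.** *Suppose that the counter of a clock never exceeds $\bar N$. Let $\pi(\tau)$ be its expected increment if it rings at time $\tau$, given the past. Then, with probability at least $1-\nu'$,*
$$\int\kappa(\tau)\pi(\tau)\,d\tau\le2\ln(\bar N/\nu'),$$
*where the integral runs until the algorithm returns.*

## 3. Scans and Audits for DRF

The center satisfies the model constraints, so it remains to control the residuals. We use two actions. Scans handle residuals that are large relative to the slacks, and audits handle residuals comparable to the slacks. Set
$$Q:=10\,\Gamma J^2mn,\qquad u_k:=hw_k\quad(k\in[J]).$$
Thus $u_1=h$ and $u_J\le\eta$.

### 3.1. Scans

Each constraint has a collection of ordered *lists* of scenarios, determined by the current center.

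- A constraint of type (b) has the single list $[n]$.
- For a constraint of type (a) and each layer $j$, sort the scenarios by increasing value of $\hat F^i_r(x)+2\xi^i_{rj}$. Cut this order into consecutive lists of sizes $1,2,4,\dots$, the last of which may be shorter.

A constraint has at most $J^2$ lists, and a scenario belongs to at most $J$ of them.

> **Algorithm 2: Scan of a List $\mathcal L$ from Scenario $r$**
>
> 1. Record the current point $x$ and the current value $V_0=V$.
> 2. Query the scenarios of $\mathcal L$ at this fixed $x$, in cyclic order starting from $r$. After each query, update $\Delta=V-V_0$.
> 3. Stop when the number of queries exceeds $Q\Delta$ or the list is exhausted.

A scan continues only while the increase in $V$ pays for it. We say that it *succeeds at level* $k$ if its final increase satisfies
$$\Delta\ge\min\{|\mathcal L|/Q,\ u_k^2/2\}.$$
A scan that triggers the answer Infeasible counts as a success at every level.

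For the analysis, let $\beta^i_k\in\{0,1\}^n$ mark the scenarios from which a scan of some list would currently succeed at level $k$. Define

$$
g^i:=2\eta\mathbf 1+4\sum_{k=1}^Ju_k\beta^i_k. \tag{5}
$$

The next result is the core of the upper bound. It says that the part of the residual that no scan can exploit fits within the slacks.

**Proposition 1.** *At any time between actions, a constraint of type (a) satisfies*
$$\sum_{j=1}^J\sum_{r=1}^nw_j\big(R^i_r-2\xi^i_{rj}-g^i_r\big)_+\le s^i, \tag{6}$$
*and a constraint of type (b) satisfies $\sigma^i(\mathbf F^i(x)-g^i)\le\epsilon/2$.*

### 3.2. Audits

Inequality (6) leaves a residual of up to $2\xi^i_{rj}$ unaccounted for, whereas (3) reserves only $\xi^i_{rj}$. We close this gap by averaging over time. Call $(i,r,j)$ a *surprise* if $\xi^i_{rj}>\eta$ and $R^i_r>\xi^i_{rj}/2$. An *audit* of $(i,r,j)$ makes the single query $(i,r,x)$, which reveals whether it is a surprise.

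**Lemma 4.** *An audit that finds a surprise increases $V$ by at least $\min\{\eta^2/128,\ 1/(10mn)\}$.*

### 3.3. Meta-Algorithm with Scans and Audits

For a failure probability $\nu\in(0,\frac12)$, set
$$
\bar N=3mnJ+\Phi(Q+128u_J^{-2}),\qquad L=2\ln(\bar N^2/\nu),\qquad T=10^4J^3L\,(mnK+\epsilon^{-2}).
$$
We use three families of clocks.

| Clock | Base rate | Action | Increment |
|---|---|---|---|
| Constraint clock $(i,k)$ | $\dfrac{T}{m+u_k^{-2}}$ | Scan a uniformly chosen list $\mathcal L$ of constraint $i$ from a uniformly chosen member | $\lvert\mathcal L\rvert/n$ on success at level $k$ |
| Scenario clock $(i,r,k)$ | $\dfrac{T}{mn+u_k^{-2}}$ | Scan from $r$ a uniformly chosen list of constraint $i$ containing $r$ | 1 on success at level $k$ |
| Audit clock $(i,r,j)$, type (a) only | $\dfrac{3L\,\xi^i_{rj}(\tau)}{\eta+\int_0^\tau\xi^i_{rj}}$ | Audit $(i,r,j)$ | 1 on a surprise |

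In all other cases the increment is zero.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with these clocks solves (1) with probability at least $1-\nu$. It never declares a feasible problem infeasible. Its expected number of queries is*
$$\tilde O\big(\Gamma\,[\,mn(1+K)+\epsilon^{-2}\,]\big).$$

Taking $\nu=1/6$ and stopping at six times this bound gives a deterministic query budget with success probability at least $2/3$.

**Remark 2 (Arithmetic Cost).** After each query, the algorithm solves a convex program built from known cuts. Theorem 1 concerns access to the losses, and we make no claim of improved running time.

## 4. Lower Bounds and Examples

**Theorem 2.** *Let $\mathcal P^1=\dots=\mathcal P^m$ be any permutation-invariant set satisfying Assumption 1, and suppose that*
$$\mu(k)\ge\epsilon\sqrt k\quad\text{for some }k\in[n]. \tag{7}$$
*Let $X$ be the Euclidean unit ball in a sufficiently large dimension, polynomial in $m,n,1/\epsilon$, and let $M=25$. Every randomized algorithm that solves (1) with probability at least $2/3$ on all instances needs*
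$$\Omega\Big(mn+\frac{mnK}{\ln^2(2mn)}+\epsilon^{-2}\Big)$$
*queries in the worst case.*

Condition (7) holds whenever $K\ge1$. It also holds whenever $n\le\epsilon^{-2}$ and the set contains a probability vector. If it fails, then $K<1$ and Theorem 1 gives $\tilde O(\Gamma(mn+\epsilon^{-2}))$. We do not claim optimality in that case, since sampling may avoid even one pass.

**Corollary 1.** *Suppose that all constraints share a divergence set satisfying (7). Then the dimension-free query complexity of (1) is, up to logarithmic factors,*

$$
mn+\frac1{\epsilon^2}+mn\Big(\frac{\mu(1)}\epsilon\Big)^{2/3}+mn\max_{k\in[n]}\min\Big\{\Big(\frac{\mu(k)}\epsilon\Big)^{2/3},\ \frac{\mu(k)}{\epsilon\sqrt{mk}}\Big\}. \tag{8}
$$

*In particular, it is $\tilde\Theta(mn+\epsilon^{-2}+E)$ with the following values of $E$.*

| Ambiguity set | $E$ |
|---|---|
| Empirical distribution alone | $mn^{1/3}\epsilon^{-2/3}$ |
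| $\chi^2$ ball $\frac12\sum_r(np_r-1)^2\le\rho$, with $\rho\le n^2$ | $m\,(n(1+\rho))^{1/3}\epsilon^{-2/3}+\min\{mn\epsilon^{-2/3},\ \sqrt{m\rho}/\epsilon\}$ |
| CVaR at level $\alpha\in[1/n,1]$ | $mn^{1/3}(\alpha\epsilon)^{-2/3}+\min\{mn\epsilon^{-2/3},\ \sqrt{mn/\alpha}/\epsilon\}$ |
| Total variation or Kullback–Leibler ball of radius $\varrho\le1$ | $mn\,\big((\varrho+1/n)/\epsilon\big)^{2/3}$ |

*For $\rho\le n/4$, the second row also holds for the set $\mathcal P_{\delta,n,\rho}$ of Im and Grigas, uniformly in its floor parameter $\delta$.*

## 5. Conclusion

For divergence sets satisfying (7), the mass profile alone determines the query complexity of DRF up to logarithms. Three questions remain. The first is whether formula (8) holds for every permutation-invariant set, as the lower bound already does. The second is whether the rate can be attained with inexpensive iterations. The third is what replaces (8) when the losses are smooth.

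## Appendix A. Proofs for Sections 2 and 3

### A.1. Proof for Lemma 1

For $p\in\mathcal P$, we have $p_ra_r\le\int_0^{p_r}t+\int_0^2(a_r-t)_+$. Summing over $r$ and maximizing over $p$ gives the inequality.

For the equality, order the coordinates so that $a_1\ge\dots\ge a_n$. For a finitely supported law $\pi$ on $\mathcal P$, let $k_\pi(w)=\mathbb E_{p\sim\pi}|\{r:p_r>w\}|$. Then
$$
\Lambda(a,t)=\sup_\pi\int_0^2\Big[k_\pi(w)t(w)+\sum_r(a_r-t(w))_+\Big]dw .
$$
The integral is affine in $\pi$, and it is convex and continuous in $t$ on the compact convex set $\mathcal T$. By the minimax theorem, it suffices to find, for each $\pi$, some $t\in\mathcal T$ that makes the integral at most $\sigma(a)$.

Fix $\pi$, write $k=k_\pi$, and set
$$t(w)=a_{\max\{1,\lceil k(w)\rceil\}},\qquad \zeta_r(w)=\min\{1,(k(w)-r+1)_+\}.$$
Since $k$ is nonincreasing, $t\in\mathcal T$. We have $\sum_r\zeta_r=k$ and $\zeta_r(a_r-t)=(a_r-t)_+$. Hence the integral equals $q^\top a$, where $q_r=\int_0^2\zeta_r$.

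Each $\zeta_r$ is the tail function of a finitely supported random variable $Z_r\in[0,2]$ with mean $q_r$. Since $\sum_r\zeta_r=k$, the laws of the $Z_r$ have the same sum as the laws of the $p_r$. For every $\varphi\in\mathcal F$, Jensen's inequality gives
$$\sum_r\varphi(q_r)\le\sum_r\mathbb E\varphi(Z_r)=\mathbb E_\pi\sum_r\varphi(p_r)\le0.$$
Thus $q\in\mathcal P$, and $q^\top a\le\sigma(a)$. ∎

### A.2. Proof for Lemma 2

The first term of $\Lambda$ is at least $-6M$, and so is $\sigma(\hat{\mathbf F}(x))$. Therefore (3) implies $s^i\le7M$ and $w_j(\xi^i_{rj}-6M)\le7M$. All slacks are thus at most $U$, and every term of $\Psi$ is nonnegative on $C$. The sublevel sets of $\Psi$ in $C$ are compact, so a minimizer exists when $C$ is nonempty.

Suppose that $x^*$ satisfies (1). Then $\sigma^i(\hat{\mathbf F}^i(x^*))\le0$. Choose the thresholds by Lemma 1 and set every slack to $\epsilon/(8n)$. Each left side in (3) is at most $(2n+1)\epsilon/(8n)\le\epsilon/2$. Hence $V\le\Phi$.

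Finally, the directional derivative of $\Psi$ at $z$ toward $z'$ is nonnegative. Inequality (4) follows from the strong convexity of $\psi$ and the identity $-\ln y=-(y-1)+\omega(y)$. ∎

### A.3. Proof for Lemma 3

Stop all processes when the algorithm returns. An increment $\iota\in[0,1]$ lowers $1/N$ by $\iota/(N(N+\iota))\ge\iota/(2N^2)$. Rings have intensity $N\kappa$, so the drift of $1/N$ is at most $-\kappa\pi/(2N)$. Consequently,
$$\frac1{N(\tau)}\exp\Big(\frac12\int_0^\tau\kappa\pi\Big)$$
is a nonnegative supermartingale that starts at 1. By Markov's inequality, its final value is at most $1/\nu'$ with probability at least $1-\nu'$. The claim follows because $N\le\bar N$. ∎

### A.4. Proof for Proposition 1

Fix a constraint. Let $C$ be the current model set, let $z$ be its center, and write $a=\hat{\mathbf F}(x)$. Every scan in this proof is hypothetical and starts from this same state.

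**Step 1: One failed scan.** Consider a scan of a list $\mathcal L$ that fails at level $k$. Let $S$ be the set of scenarios it queries, and let $z'$ be the resulting center. Let $a'$ and $a^+$ be the values at $x'$ of the old and new models of this constraint.

Failure gives $\Delta<|\mathcal L|/Q$. Hence $\Delta<|S|/Q$ under either stopping rule, and $m\Delta<1/10$. Since $z'\in C$, inequality (4) gives $\|x'-x\|\le u_k$ and $s'\le2s$. The models are 1-Lipschitz, so

$$
a'\le a+u_k\mathbf 1,\qquad a^+\ge a',\qquad a^+_r\ge F_r(x)-u_k\quad(r\in S). \tag{9}
$$

Let $A\ge0$ be the amount by which the left side of (3) at $z'$ decreases when $a^+$ is replaced by $a'$. Increasing $s'$ by $A$ gives a point of $C$. Therefore $V\le V+\Delta-\frac1m\ln(1+A/s')$, and

$$
A\le s'(e^{m\Delta}-1)\le3sm\Delta\le3sm|S|/Q. \tag{10}
$$

**Step 2: A lower bound on $A$ for type (a).** Suppose that $\mathcal L$ belongs to layer $j$. In $z'$, replace each $\xi'_{lj}$ by
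$$\tilde\xi_{lj}=\max\{\xi'_{lj},\ t'(w_j)-a'_l\}.$$
Whenever this changes a slack, the corresponding integrand for the old model vanishes on layer $j$, because $t'$ is nondecreasing. The modified point therefore lies in $C$, and its potential is at most $V+\Delta$.

Consider the scenarios in the sorted order up to and including the first member of $\mathcal L$. There are at least $|\mathcal L|$ of them. If all had $\tilde\xi_{lj}>2\xi_{lj}$, then (4) would give $\Delta>0.3|\mathcal L|/(mn)$, contradicting $\Delta<|\mathcal L|/Q$. So one of them, say $l$, has $\tilde\xi_{lj}\le2\xi_{lj}$. By (9) and the sorting, every $r\in\mathcal L$ satisfies
$$
t'(w_j)\le a'_l+2\xi_{lj}\le a_r+2\xi_{rj}+u_k=:c_r .
$$

For $w\le w_j$, the function $y\mapsto(y+\xi'_r(w)-t'(w))_+$ thus has slope 1 on $[c_r,\infty)$. Also $a'_r\le c_r$. Integrating over $w\in[0,w_j]$ and using (9), we obtain

$$
A\ \ge\ w_j\sum_{r\in S}(a^+_r-c_r)_+\ \ge\ w_j\sum_{r\in S}(R_r-2\xi_{rj}-2u_k)_+. \tag{11}
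$$

**Step 3: Covering.** For a list $\mathcal L$, let $E_k$ be the set of $r\in\mathcal L$ for which $k$ is the largest level at which the scan from $r$ fails.

If $r\in E_k$, then $g_r\ge2u_k$. For $k<J$ this follows from success at level $k+1$, and for $k=J$ it follows from $u_J\le\eta$. If $r$ lies in no $E_k$, then $g_r\ge4h\ge R_r$.

Traverse $\mathcal L$ once. Select a member of $E_k$ whenever it is not queried by the scan from the previously selected member. The selected scans cover $E_k$. All but the last are disjoint and do not wrap around, so their lengths sum to at most $2|\mathcal L|$.

For type (a), apply (10) and (11) to the selected scans of all lists and levels. The lists of each layer partition $[n]$. The left side of (6) is therefore at most $J^2\cdot2n\cdot3sm/Q\le s$.

For type (b), start with $b=a$ and process the selected scans of all levels in turn. For a scan selected at level $k$, put $c=a^+-u_k\mathbf 1$ and replace $b$ by $b\vee c$. We have $a'-u_k\mathbf 1\le b$. Also $\sigma(v-u_k\mathbf 1)=\sigma(v)-u_k$ for every $v$, since $\mathcal P\subseteq\Delta_n$. Assumption 2(b) now gives
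$$\sigma(b\vee c)-\sigma(b)\le\Gamma[\sigma(a^+)-\sigma(a')]=\Gamma A.$$
By (9), the final vector satisfies $b\ge\mathbf F(x)-g$. By (10),
$$\sigma(b)\le\sigma(a)+\Gamma J\cdot2n\cdot3sm/Q\le\sigma(a)+s\le\epsilon/2. \qquad∎$$

### A.5. Proof for Lemma 4

Write $\xi=\xi^i_{rj}$, and suppose that the increase $\Delta$ is below the stated bound. By (4), the new center satisfies $\|x'-x\|\le\eta/8\le\xi/8$ and $\xi'\le2\xi$.

At $x'$, the new model of $F^i_r$ exceeds the old one by at least $R^i_r-2\|x'-x\|\ge\xi/4$. Increasing $\xi'$ by $\xi/4$ therefore gives a point of the old model set. It follows that
$$\Delta\ge\frac1{mn}\ln\Big(1+\frac\xi{4\xi'}\Big)\ge\frac{\ln(9/8)}{mn}>\frac1{10mn},$$
which is a contradiction. ∎

### A.6. Proof for Theorem 1

**Step 1: Number of queries.** Until the algorithm returns, $V$ is nondecreasing and lies in $[0,\Phi]$. By (4), it increases by at least $h^2/2$ between the starts of consecutive passes in Step 3 of Algorithm 1. There are thus at most $2+2\Phi(1+K)$ full passes.

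The queries of a scan other than its last number at most $Q$ times the increase in $V$ that they produce. Hence scans and audits together use at most $Q\Phi$ queries, plus one per ring.

Before the algorithm returns, the definition of success bounds the sums of the counters at level $k$ by
$$m+\Phi(Q/n+2u_k^{-2})\qquad\text{and}\qquad mn+\Phi(Q+2u_k^{-2})$$
for constraint clocks and scenario clocks, respectively. The total intensity of these two families is therefore at most $40\Gamma J^3\Phi T$.

The base rate of an audit clock integrates to at most $3L\ln(1+U/\eta)$. By Lemma 4, the audit counters sum to at most $mnJ+\Phi(10mn+128\eta^{-2})$.

The expected number of rings equals the expected integral of the total intensity. Adding these bounds gives the claimed query complexity.

**Step 2: Consequences of Lemma 3.** There are at most $3mnJ\le\bar N$ clocks. Every ring with a positive increment, except possibly a final one, increases $V$ by at least $\min\{1/Q,u_J^2/128\}$. So no counter exceeds $\bar N$. By Lemma 3 and a union bound, with probability at least $1-\nu$ every clock satisfies $\int\kappa\pi\le L$.

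Assume this event, and assume that the algorithm reaches time 1. Fix a constraint, and let a bar denote the average over $\tau\in[0,1]$. The constraint clock at level $k$ has $\pi\ge\mathbf 1^\top\beta_k/(J^2n)$. The scenario clock for $r$ has $\pi\ge\beta_{k,r}/J$. Hence

$$
\mathbf 1^\top\bar\beta_k\le\frac{J^2L\,n(m+u_k^{-2})}T,\qquad
\|\bar\beta_k\|_\infty\le\frac{JL\,(mn+u_k^{-2})}T. \tag{12}
$$

**Step 3: Bounding $\sigma(\bar g)$.** Fix $k$ and let $c=\lceil u_k^{-2}\rceil$. Then $c\ge1+K$ and $u_k\sqrt c\le\sqrt2$.

Suppose first that $c\le mn$. Since $c>K$, definition (2) gives $\mu(\lceil c/m\rceil)\le\epsilon K\sqrt c$. Put $B=2J^2Lmn/T$. By (12), the vector $\bar\beta_k/B$ lies in $[0,1]^n$ and has sum at most $\lceil c/m\rceil$. It is therefore a convex combination of indicators of sets of at most that size. Thus
$$u_k\sigma(\bar\beta_k)\le u_kB\,\mu(\lceil c/m\rceil)\le3J^2L\,mnK\epsilon/T\le3\eta/J.$$

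Suppose next that $c>mn$. Then $u_k^{-2}>mn$, so $\|\bar\beta_k\|_\infty\le\min\{1,2JLu_k^{-2}/T\}$. Bounding this minimum by the geometric mean gives
$$u_k\sigma(\bar\beta_k)\le2\sqrt{2JL/T}\le3\eta/J.$$

By (5) and the sublinearity of $\sigma$,

$$\sigma(\bar g)\le4\eta+12\eta=16\eta. \tag{13}$$

**Step 4: Constraints of type (b).** By convexity and Proposition 1, $\sigma(\mathbf F(\bar x)-\bar g)\le\epsilon/2$. With (13), this gives $f(\bar x)\le\epsilon/2+16\eta<\epsilon$.

**Step 5: Constraints of type (a).** Define $e_{rj}=\min\{R_r,2\xi_{rj}\}-\xi_{rj}$, and let $I_{rj}$ be the indicator of a surprise. We always have $e_{rj}\le\xi_{rj}$, and $e_{rj}\le-\xi_{rj}/2$ when $R_r\le\xi_{rj}/2$. Hence
$$e_{rj}\le\tfrac32\eta-\tfrac12\xi_{rj}+\tfrac32\xi_{rj}I_{rj}.$$
The bound $\int\kappa\pi\le L$ for the audit clock gives $\int_0^1\xi_{rj}I_{rj}\le(\eta+\bar\xi_{rj})/3$. Consequently,

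$$\bar e_{rj}\le2\eta. \tag{14}$$

At each time, let $v_r(w)=F_r(x)-g_r-e_{rj}$ on layer $j$, and let $v_r(w)=F_r(x)-g_r$ on $[0,w_J]$. On layer $j$,
$$v_r(w)\le\hat F_r(x)+\xi_{rj}+(R_r-2\xi_{rj}-g_r)_+,$$
and on $[0,w_J]$ we have $v_r(w)\le\hat F_r(x)+2h$. Therefore (3) and (6) give
$$\Lambda(v,t)\le(\epsilon/2-s)+s+2hnw_J\le\epsilon/2+2\eta.$$

By joint convexity, $\Lambda(\bar v,\bar t)\le\epsilon/2+2\eta$. By (14) and the convexity of the losses, $\bar v\ge\mathbf F(\bar x)-\bar g-2\eta\mathbf 1$. Lemma 1 and (13) now give
$$f(\bar x)\le\Lambda(\bar v,\bar t)+\sigma(\bar g)+\sigma(2\eta\mathbf 1)\le\epsilon/2+22\eta<\epsilon. \qquad∎$$

## Appendix B. Proofs for Section 4

### B.1. Proof for Theorem 2

We prove the three terms separately. Parts 1 and 2 use *hidden vectors*. These are independent vectors, each uniform on $\{\pm d_0^{-1/2}\}^{d_0}$ and supported on its own block of coordinates. They are orthonormal. If $x\in X$ is independent of a hidden vector $v$, Chebyshev's inequality gives

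$$\mathbb P\{|v^\top x|\ge\gamma\}\le1/(d_0\gamma^2). \tag{15}$$

For a maximum of affine functions, the oracle returns the gradient of the first maximizer in a fixed order.

**Part 1: The term $mnK/\ln^2(2mn)$.** Let $\ell=\lceil\log_2(100mn)\rceil$ and $H=\lfloor K/(64\ell^2)\rfloor$. If $H=0$, this term is covered by Part 3, so assume $H\ge1$. Let $c$ attain the maximum in (2), and set
$$b=\lfloor c/H\rfloor\ge\frac c{2H},\qquad\gamma=\frac1{8H\sqrt c}.$$

*The instance.* Take hidden vectors $v_{jl}$ for $j\in[b]$ and $l\in[H]$. Put $y_{j0}=c^{-1/2}$ and $y_{jl}(x)=v_{jl}^\top x$. Chain $j$ consists of the *links*
$$G_{jl}(x)=\tfrac12\big(y_{j,l-1}(x)-y_{jl}(x)\big)-\gamma,\qquad l\in[H].$$
Assign each link to an independent, uniformly random pair $(i,r)$. Let $F^i_r$ be the maximum of zero and the links assigned to $(i,r)$. Every loss vanishes at $c^{-1/2}\sum_{j,l}v_{jl}\in X$, so the instance is feasible.

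*A simulated oracle.* Consider an algorithm that makes at most $mnH/200$ queries, and run it against the following oracle. On a query to $(i,r)$, each chain reveals its first unrevealed link if that link is assigned to $(i,r)$. The query is then answered using revealed links only.

Until link $(j,l)$ is revealed, this run does not depend on $v_{jl}$. Take $d_0$ to be a sufficiently large polynomial. By (15) and a union bound, with probability at least $0.99$, every query point and the output satisfy $|y_{jl}|<\gamma$ for all links not revealed beforehand.

On this event the simulated and true answers agree. Indeed, suppose that a link assigned to the queried pair remains unrevealed. Then its predecessor was also unrevealed before the query, so its value is negative.

*Most chains are unfinished.* Call a link *fast* if it is revealed within $mn/100$ queries of becoming the first unrevealed link of its chain. Fix all randomness except the assignment of this link. The queries made until it is revealed then follow a fixed sequence, so it is fast with probability at most $1/100$.

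A fully revealed chain must have more than $H/2$ fast links. By Markov's inequality, this has probability at most $1/50$. Applying Markov's inequality again, with probability at least $0.96$ at least $b/2$ chains are unfinished.

*Loads.* We use the Chernoff bound $\mathbb P\{Y\ge y\}\le2^{-y}$ for a binomial variable $Y$ and $y\ge6\,\mathbb EY$. With probability at least $0.98$, each pair receives at most $\ell$ links, and each constraint receives at most $k:=\ell\lceil c/m\rceil$ links.

*The output violates a constraint.* All three events hold together with probability at least $0.93$. Assume that they do, and that the algorithm returns a point $x$. Each unfinished chain satisfies
$$\sum_lG_{jl}(x)\ge\frac1{2\sqrt c}-\frac\gamma2-H\gamma\ge\frac1{4\sqrt c}.$$
Hence
$$\sum_{i,r}F^i_r(x)\ge\frac b{8\ell\sqrt c}\ge\frac{\sqrt c}{16\ell H}.$$

If $a\ge0$ has at most $k$ nonzero entries, then $\sigma(a)\ge(\mu(k)/k)\,\mathbf 1^\top a$. To see this, take a set of size $\min\{k,n\}$ containing the support of $a$. Choose $p\in\mathcal P$ with mass $\mu(k)$ on this set, and average $p$ over the permutations of the set.

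At most $\min\{m,c\}$ constraints receive links, and $k\min\{m,c\}\le2\ell c$. Therefore
$$
\max_if^i(x)\ge\frac{\mu(\lceil c/m\rceil)}{2\ell c}\cdot\frac{\sqrt c}{16\ell H}\ge\frac{\epsilon K}{32\ell^2H}\ge2\epsilon .
$$
The algorithm thus fails with probability at least $0.93$, so more than $mnH/200$ queries are needed.

**Part 2: The term $\epsilon^{-2}$.** This is the classical construction of Nemirovski and Yudin (1983). Let $c=\lfloor1/(64\epsilon^2)\rfloor$ and $\gamma=c^{-3/2}/8$. With hidden vectors $v_1,\dots,v_c$, let every loss equal
$$F(x)=\max_{l\in[c]}\{c^{-1/2}-v_l^\top x-2l\gamma\}.$$
The point $c^{-1/2}\sum_lv_l$ is feasible.

Consider an algorithm with fewer than $c$ queries, and answer its $q$-th query using only the terms $l\le q$. For large $d_0$, (15) shows that with probability at least $0.99$ the following holds. The $q$-th query point has $|v_l^\top x|<\gamma$ for all $l\ge q$ and all $q$, and the output has $|v_c^\top x|<\gamma$.

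On this event, each term $l>q$ is smaller than term $q$ at the $q$-th query, so all answers are correct. The output satisfies $F(x)\ge\frac58c^{-1/2}\ge5\epsilon$, and hence $f^i(x)\ge5\epsilon/4>\epsilon$.

**Part 3: The term $mn$.** For $k\in\{0,\dots,n\}$, let
$$\theta_k=\max_{p\in\mathcal P}\frac{\sum_{r\le k}p_r}{\mathbf 1^\top p}.$$
Then $\theta_0=0$ and $\theta_k\ge\mu(k)/2$. By permutation invariance, $\theta_k/k$ is nonincreasing.

Let $k_*$ satisfy (7), and put $j_*=\max\{1,\lfloor\sqrt{k_*/2}\rfloor\}\ge\sqrt{k_*}/3$. Some $j\in\{0,\dots,j_*-1\}$ satisfies
$$\theta_{(j+1)^2}-\theta_{j^2}\ge\frac{\theta_{j_*^2}}{j_*}\ge\frac{j_*\theta_{k_*}}{k_*}\ge\frac\epsilon6 .$$
Set $k=j^2$ and $l=2j+1$. Then $l^2\le5(k+1)$, and $k+l\le n/2$ if $n\ge2$.

Use the constant losses $F^i_r=25(b^i_r-\theta_k)$, where $b^i\in\{0,1\}^n$. If $b^i$ has $k$ ones, then $f^i\le0$. If it has $k+l$ ones, then $f^i\ge25\cdot\frac14\cdot\frac\epsilon6>\epsilon$.

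Under the null distribution, the vectors $b^i$ are independent and uniform among those with $k$ ones. Suppose that an algorithm makes at most $mn/10^4$ queries. Some constraint $i$ receives at most $n/10^4$ of them in expectation. Let $\mathcal E$ be the event that the algorithm queries constraint $i$ at most $n/1000$ times and returns a point. Under the null distribution, $\mathbb P(\mathcal E)\ge2/3-0.1$.

Now give $b^i$ exactly $k+l$ ones. If $n<1000$, the probability of $\mathcal E$ is unchanged, so assume $n\ge1000$. The distinct entries of $b^i$ that are observed are draws without replacement. Let $Y$ be the number of ones that remain after $q\le n/1000$ draws under the null distribution. Vandermonde's identity gives
$$\mathbb E\frac1{Y+1}\le\frac{n+1}{(k+1)(n-q+1)}\le\frac4{3(k+1)}.$$
Relative entropy is at most $\chi^2$-divergence. The expected relative entropy of the next draw is therefore at most
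$$
\mathbb E\,\frac{l^2}{(Y+l)(n-q-Y-l)}\le\frac{4l^2}n\,\mathbb E\frac1{Y+1}\le\frac{27}n .
$$

By the chain rule and Pinsker's inequality, the probability of $\mathcal E$ changes by less than $0.12$. The algorithm then returns a point with probability greater than $1/3$, although no $\epsilon$-feasible point exists. This contradicts its guarantee. ∎

### B.2. Proof for Corollary 1

By Theorems 1 and 2, it suffices to compare (8) with $mn(1+K)+\epsilon^{-2}$. Write $y_k=(\mu(k)/\epsilon)^{2/3}$.

For $k=\lceil c/m\rceil$, the minimum in (2) is at most $y_k$. If $c\le m$, then $k=1$. If $c>m$, then $mk\le2c$, so the minimum is also at most $\sqrt2\,\mu(k)/(\epsilon\sqrt{mk})$. Thus $mnK$ is at most a constant times (8).

Conversely, if $y_k\le1$ or $y_k\ge mn$, then $mny_k\le mn+y_k^2=O(mn+\epsilon^{-2})$. Otherwise, substitute $c=\lceil y_1\rceil$ in (2) for the third term of (8), and $c=\max\{mk,\lceil y_k\rceil\}$ for the fourth. Each of these terms is then $O(mnK)$.

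The table follows by substituting the profiles below into (8) and using $\sqrt{mn}/\epsilon\le mn+\epsilon^{-2}$.

- The empirical distribution has $\mu(k)=k/n$.
- The $\chi^2$ ball has $\mu(k)=\Theta(\min\{1,(k+\sqrt{\rho k})/n\})$. The upper bound is the Cauchy–Schwarz inequality, and the lower bound comes from moving mass uniformly onto $k$ scenarios. The set $\mathcal P_{\delta,n,\rho}$ has $\mu(k)=(k+\sqrt{2\rho k})/n$.
- CVaR has $\mu(k)=\min\{1,k/(\alpha n)\}$.
- The total variation ball has $\mu(k)=\min\{1,k/n+\varrho\}$.
- For $n\ge2$, the Kullback–Leibler ball satisfies
$$\max\{k/n,\ \min\{1,\varrho/\ln n\}\}\le\mu(k)\le\varrho+2k/n.$$
The lower bound comes from mixing the uniform distribution with a point mass. The upper bound is the Donsker–Varadhan inequality applied to an indicator function. ∎
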